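\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\let\phi\varphi
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bi}{\mathbf i}
\newcommand{\cE}{\mathcal E}

\title{Batching Is Nearly Optimal among Application-Agnostic Sequencing Rules:\\ An Uncertainty Principle for MEV of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequencing rule limits maximal extractable value (MEV) by confining a validator to a set $A$ of orderings of the $n$ transactions in a block.
We determine, up to polylogarithmic factors, what can be achieved by rules that ignore the contents of transactions.
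We assume that arrivals are exchangeable and that the payoff has fixed arity $k$, meaning that it is a sum of terms that each depend on $k$ transactions and their relative order.
MEV is measured by the expected gap between the best and worst permitted orderings.
We prove that, for large $n$, every such rule is dominated by first-come-first-served batching with only $O_k(\log\log n)$ fewer bits of ordering freedom per transaction.
A single batch size works for all such payoffs and order flows.
We deduce an uncertainty principle: once $|A|^{1/n}$ exceeds a power of $\log n$, the rule leaves at least a fraction $(|A|/n!)^{(k-1)/n}/\mathrm{polylog}(n)$ of the unrestricted MEV of every such payoff.
This is tight up to the polylogarithm when $|A|^{1/n}\ge\sqrt n$, and for i.i.d.\ transactions we also find the tight bound below that threshold.
Rules tailored to the payoff can do exponentially better with the same freedom.
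\end{abstract}

\section{Introduction}
The producer of a block chooses the order in which its transactions execute, and this choice is worth money~\cite{daian}.
A protocol can reduce that value by declaring most orderings invalid.
It usually cannot leave just one, because validators disagree about arrival times and because designers often want to leave room for priority auctions.
Given that some freedom will remain, which orderings should be permitted, and how much value must they leave?

\paragraph{MEV Mitigation.}
Fair ordering protocols~\cite{aequitas,themis} derive the valid orderings from reported arrival times.
They are \emph{application-agnostic}: they never inspect a transaction.
Other proposals do inspect transactions, as in the greedy rule for exchanges of Ferreira and Parkes~\cite{fp}, or let contracts express ordering preferences~\cite{durvasula,canidio}.
Quantitative work includes bounds for constant function market makers~\cite{kdc}, spectral bounds when every ordering is allowed~\cite{specter}, and the welfare cost of first-in-first-out inclusion~\cite{da}.

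\paragraph{Uncertainty Principles.}
Chitra~\cite{chitra} proposed that a general trade-off relates the size of the set of valid orderings to the complexity of the payoff, and that sequencing rules must therefore be application specific.
That paper studies $t$-intersecting sets of permutations by Fourier analysis.
To our knowledge, no lower bound has been available that covers an arbitrary set of orderings in terms of its size alone.
Neither has it been known which agnostic rules are best, or whether the answer depends on the application.

\paragraph{This Paper.}
We answer these questions, up to polylogarithmic factors, for exchangeable order flow and payoffs of bounded arity.
Here MEV is the expected spread between the best and worst valid orderings.
Call $a=|A|^{1/n}$ the \emph{freedom} of a rule $A$.
Let $B_b$ be the rule that cuts the arrivals into consecutive batches of size $b$ and allows any reordering within a batch.
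Its freedom is of order $b$.

Theorem~\ref{thm:batch} says that batching is nearly optimal on every instance.
Every rule of freedom $a$ leaves at least as much MEV as $B_b$, for some $b\ge a/\mathrm{polylog}(n)$ that depends on neither the order flow nor the payoff of arity $k$.
The rule $A$ is arbitrary.
For instance, it can be a random set of permutations, containing nothing that resembles a batch.

Theorem~\ref{thm:up} gives the trade-off.
For $a\ge \mathrm{polylog}(n)$, at least a fraction $(a/n)^{k-1}/\mathrm{polylog}(n)$ of the MEV survives.
This is sharp for $a\ge\sqrt n$.
For i.i.d.\ transactions a different sharp law holds below $\sqrt n$.

The proof starts from the multivalued Sauer--Shelah lemma that Daniely, Schapira and Shahaf~\cite{dss} developed for maximal-in-range auctions.
It yields many transactions whose positions can be chosen independently, but from lists that may be scattered arbitrarily.
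Our main step shows that such lists can imitate batches.
We also borrow decoupling~\cite{dlpg}, the dyadic decomposition of an order used for maximum acyclic subgraph~\cite{cmm}, and a symmetrization argument familiar from sampling cut norms~\cite{rv}.
The passage between sampling with and without replacement uses equivariant couplings in the spirit of~\cite{fklm,kl}.
No result of~\cite{chitra} is used.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$.
For $\pi\in S_n$, $\pi(i)$ is the position at which the $i$th arrival executes.
An integer $k\ge2$ is fixed and $n$ is large in terms of $k$.
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $k$.
The symbol $\lessapprox$ hides a factor $(\log n)^{O(1)}$.
We write $\osc_A F=\max_A F-\min_A F$, which is a seminorm in $F$.

\section{Background}

\subsection{Order Flow and Sequencing Rules}
An \emph{order flow} is an exchangeable random vector $X=(X_1,\dots,X_n)$ of transactions, listed in order of arrival.
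The two basic cases are a fixed set of transactions arriving in uniformly random order, and i.i.d.\ transactions.
A \emph{rule} is a nonempty set $A\subseteq S_n$ that does not depend on $X$.
Rules that use timestamps, votes or coins independent of $X$ are covered by conditioning on them.
The validator sees $X$ and then chooses $\pi\in A$.
We consider reordering only.

The rule $B_b$ consists of the permutations that preserve each of the intervals $\{1,\dots,b\}$, $\{b+1,\dots,2b\},\dots$, the last of which may be shorter.
There are at most $2n/b$ intervals, so $m!\ge(m/e)^m$ and convexity show that its freedom lies in $[b/6,b]$.
More generally, a \emph{$b$-batching} is the set of all permutations that preserve each part of a partition of $[n]$ into at most $2k\lceil n/b\rceil$ intervals of length at most $b$.

\subsection{Payoff Functions}
A payoff has \emph{arity $k$} if its value on the executed sequence $T_1,\dots,T_n$ is
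\[
g(T_1,\dots,T_n)=\sum_{y_1<\dots<y_k}h(T_{y_1},\dots,T_{y_k})
\]
for some real function $h$ with $h(X_1,\dots,X_k)$ integrable.
Both $h$ and the order flow may depend on $n$.
Payoffs of arity $k$ form a vector space that contains all payoffs of smaller arity.
The payoff of an ordering is the random variable $f(\pi)=g(X_{\pi^{-1}(1)},\dots,X_{\pi^{-1}(n)})$.
On a fixed set of transactions, $f$ has boolean degree at most $k$ in the sense of~\cite{efp}.

\paragraph{Example: Races, sandwiches and liquidations.}
A prize for executing before a given rival has arity $2$.
A prize for enclosing a victim between two given trades has arity $3$.
So does a liquidation that must follow an oracle update and precede a collateral top-up.
Arbitrary weighted sums of such prizes have arity $3$.

\paragraph{Example: Market makers.}
Suppose that each transaction adds a vector to the state of a system of pools, and pays an amount that is a polynomial of degree $k-1$ in the current state.
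The total has arity $k$, whatever the number of pools.
Linear price impact is the case $k=2$.

\paragraph{Fairness Functionals.}
We measure the MEV left by a rule by
\[
M(A)=\Expect\Big[\max_{\pi\in A}f(\pi)-\min_{\pi\in A}f(\pi)\Big].
\]
This is the value of the right to order the block to one side of a zero-sum transfer, when the other side would otherwise hold that right.
It equals $\Lambda(f,A)+\Lambda(-f,A)$, where $\Lambda(f,A)$ is the expected difference between the maximum and the average of $f$ over $A$.
The functional $\Lambda$ is the cost of MEV of~\cite{specter}, restricted to $A$.
If $f$ and $-f$ have the same law, then $\Lambda=M/2$.
(The localized functional of~\cite{chitra} instead averages $f\ones_A$ over all of $S_n$, so it can be large even for constant $f$.)

\subsection{Harmonic Expansion}\label{sec:expansion}
In this subsection and the next, the $X_i$ are i.i.d.\ with law $\mu$.
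The Hoeffding decomposition writes a function of independent variables as a sum of components indexed by sets of coordinates.
Each component depends only on its own coordinates and has mean zero in each of them.
For distinct positions $y=(y_1,\dots,y_j)$, let $\Phi(y)$ be the component of $g$ on $\{y_1,\dots,y_j\}$, viewed as a function of $j$ transactions with the $r$th placed at $y_r$.
Then
\begin{equation}\label{eq:hoeffding}
f=\Expect[g]+\sum_{j=1}^k f_j,\qquad f_j(\pi)=\frac1{j!}\sum_{\bi}\Phi(\pi(\bi))(X_\bi),
\end{equation}
where $\bi=(i_1,\dots,i_j)$ runs over tuples of distinct arrivals.
If $h_e$ denotes the component of $h$ on the coordinates $e_1<\dots<e_j$, then for $y_1<\dots<y_j$,
\[
\Phi(y)=\sum_{e}h_e\prod_{v=0}^{j}\binom{y_{v+1}-y_v-1}{e_{v+1}-e_v-1},
\]
with $y_0=e_0=0$, $y_{j+1}=n+1$ and $e_{j+1}=k+1$.
Hence, for each linear order $\sigma$ on $[j]$, there is a function-valued polynomial $\Phi_\sigma$ on $\reals^j$ of degree at most $k-j$ such that $\Phi(y)=\Phi_\sigma(y)$ whenever the positions $y$ have relative order $\sigma$.

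We will often use Lagrange interpolation.
The \emph{weights} of a $k$-element set $Y\subset\reals$ at a point $x$ are the numbers $\prod_{y'\in Y\setminus\{y\}}(x-y')/(y-y')$ for $y\in Y$.
They sum to $1$, and they express the value at $x$ of any polynomial of degree less than $k$ through its values on $Y$.

\subsection{Array Norms and Patterns}\label{sec:patterns}
Let $S_1,\dots,S_j$ be disjoint finite sets.
Give each of their elements $i$ an independent transaction $X_i\sim\mu$ and an independent uniform sign $\epsilon_i$.
An \emph{array} $W$ assigns to each $\bi\in S_1\times\dots\times S_j$ an integrable function $W_\bi$ of $j$ transactions.
For $I\subseteq[j]$, set
\[
\Vert W\Vert_I=\Expect\max_s\Big|\sum_\bi s_{i_1}\cdots s_{i_j}W_\bi(X_\bi)\Big|,
\]
where $s_i$ ranges over $[-1,1]$ if $i\in S_r$ with $r\in I$, and $s_i=\epsilon_i$ otherwise.
This seminorm is unchanged by relabeling any $S_r$ or padding with zeros.
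It has four further properties.
\begin{itemize}
\item[(N1)] Multiplying the entries by $\prod_r\phi_r(i_r)$ with $|\phi_r|\le1$ does not increase it.
Indeed, it is convex in each $\phi_r$ and is unchanged when the $\phi_r$ are signs.
\item[(N2)] Multiplying by $\ones[u(i_r)=v(i_{r'})]$ with $r\ne r'$ does not increase it.
Indeed, $\ones[u=v]=\Expect[\omega_u\omega_v]$ for independent uniform signs $\omega$.
\item[(N3)] For positive integers $u,v\le n^2$, the function $\ones[u<v]$ is a linear combination of products $\phi(u)\psi(v)$ with $|\phi|,|\psi|\le1$, whose coefficients have absolute sum $O(\log n)$.
To see this, split according to the first binary digit at which $u$ and $v$ differ, and treat the common prefix as in (N2).
\item[(N4)] $\Vert W\Vert_I\le\Vert W\Vert_{I\cup\{r\}}\lesssim\sqrt{|S_r|}\,\Vert W\Vert_I$.
For the second inequality, fix the optimal $s$ outside $S_r$ and use Khintchine's inequality in the form
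$\sum_{i=1}^m|c_i|\lesssim\sqrt m\,\Expect|\sum_i\epsilon_ic_i|$.
\end{itemize}

A \emph{pattern} $P$ consists of an integer $j\le k$, an ordered partition $(\Gamma_1,\dots,\Gamma_p)$ of $[j]$ into \emph{clusters}, a nonempty set $I\subseteq[j]$, and a bijection $\tau:I\to[|I|]$.
It describes $j$ transactions that occupy $p$ batches, of which those in $I$ are moved.
For $J\subseteq I$, let $\sigma_J$ be the following order on $[j]$.
The clusters appear in their given order.
Within a cluster, the elements outside $J$ come first, in increasing order, followed by the elements of $J$ in the order given by $\tau$.
For locations $z\in\reals^p$ and offsets $o\in\reals^I$, define the mixed difference
\begin{equation}\label{eq:kernel}
K_P(z,o)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\Phi_{\sigma_J}(y^J),
\qquad
y^J_r=\begin{cases}z_c+o_r,& r\in\Gamma_c\cap J,\\ z_c,& r\in\Gamma_c\setminus J.\end{cases}
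\end{equation}
It is a polynomial of degree less than $k$ in $(z,o)$.

For an integer $b\in[n]$, put $q=\lceil n/b\rceil$ and take each $S_r$ to be a copy of $[q]\times[b]$.
Call the first coordinate of an index its \emph{batch}.
Let $G_P^b(\bi)$ be $1$ if, for each cluster $\Gamma_c$, the indices $i_r$ with $r\in\Gamma_c$ have a common batch, and $0$ otherwise.
We will compare rules through the quantity
\[
N(b)=\max_P\ \sup_{z\in[0,n]^p,\ o\in[0,b]^I}\ \big\Vert K_P(z,o)\,G_P^b\big\Vert_I .
\]

\section{Main Results}\label{sec:results}
Our first result compares an arbitrary rule with batching, one payoff at a time.

\begin{theorem}\label{thm:batch}
For every $k\ge2$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$.
Let $A\subseteq S_n$ have freedom $a\ge(\log n)^C$, and let $1\le b\le a$ be an integer.
Then, for every exchangeable order flow and every payoff of arity $k$,
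\[
M(B_b)\le(\log n)^C\sqrt{b/a}\;M(A).
\]
In particular, for a rule $A$ of any freedom $a$, the choice $b=\max\{1,\lfloor a/(\log n)^{2C}\rfloor\}$ gives $M(B_b)\le M(A)$ for all such flows and payoffs.
\end{theorem}

The last statement is trivial when $b=1$, since $M(B_1)=0$.
Our second result is the uncertainty principle.

\begin{theorem}\label{thm:up}
For every $k\ge2$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$.
Let $A\subseteq S_n$ have freedom $a\ge(\log n)^C$, and let the payoff have arity $k$.
\begin{itemize}
\item[(i)] For every exchangeable order flow,
\[
M(A)\ge(\log n)^{-C}\Big(\frac an\Big)^{k-1}M(S_n).
\]
\item[(ii)] For every i.i.d.\ order flow,
\[
M(A)\ge(\log n)^{-C}\,\frac an\,\max\Big\{\frac an,\frac1{\sqrt n}\Big\}^{k-2}M(S_n).
\]
\end{itemize}
Conversely, there are an i.i.d.\ order flow and a payoff of arity $k$ with $M(S_n)>0$ and
\[
M(B_b)\lesssim\frac bn\max\Big\{\frac bn,\frac1{\sqrt n}\Big\}^{k-2}M(S_n)\qquad\text{for all }b\in[n].
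\]
\end{theorem}

The theorems follow from four claims, proved in Appendices~\ref{app:upper}--\ref{app:transfer} and combined in Appendix~\ref{app:final}.

\paragraph{Upper Bound.}
The MEV of batching is accounted for by finitely many patterns.

\begin{claim}\label{cl:upper}
For i.i.d.\ order flow, every $b$-batching $B$ satisfies $M(B)\lessapprox N(b)$.
\end{claim}

\paragraph{Lower Bound.}
Every large rule can realize every pattern.

\begin{claim}\label{cl:lower}
There is $C_0=C_0(k)$ such that, for i.i.d.\ order flow, every rule $A$ of freedom $a$ satisfies $N(b)\lessapprox M(A)$ for all integers $b$ with $(\log n)^{C_0}\le b\le a$.
\end{claim}

We sketch the idea.
Inside $A$ we find about $n/\log n$ arrivals, each of which can be sent independently to any of several widely spaced positions.
We thin these lists until each is roughly a geometric progression.
Nearby arrivals with similar progressions then have interlacing lists, so they can be put in any relative order, like the members of a batch.
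Their actual positions may be far apart.
However, the payoff is polynomial in the positions once the order is fixed, and extrapolation from a geometric progression to its center is stable.
Signed combinations of permitted moves therefore reproduce~\eqref{eq:kernel} exactly.
Interactions between different groups of arrivals are removed by (N2).

\paragraph{Scaling.}
The next claim converts the logarithmic losses in MEV into losses in batch size.
It also gives the regime below $\sqrt n$.

\begin{claim}\label{cl:scale}
For i.i.d.\ order flow and positive integers $b,R$ with $Rb\le n$,
\[
N(b)\lesssim R^{-1/2}N(Rb)\qquad\text{and}\qquad N(n)\lesssim\frac nb\,n^{(k-2)/2}N(b).
\]
\end{claim}

\paragraph{Fixed Sets of Transactions.}
Finally, we remove the independence assumption.

\begin{claim}\label{cl:transfer}
Consider a payoff of arity $k$ on a fixed set of $n$ transactions arriving in uniformly random order.
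There are an i.i.d.\ order flow and a payoff of arity $2k$ whose functional $M'$ satisfies, for every rule $A$,
\[
M'(A)\lessapprox M(A)+\delta M(S_n),\qquad M(A)\lessapprox M'(A)+\delta M(S_n).
\]
Here $\delta=n^{-\omega(1)}$ depends only on $n$ and $k$.
\end{claim}

\paragraph{Examples.}
The following example proves the converse in Theorem~\ref{thm:up}.
A transaction is a uniform pair $(\Delta,w)\in\{\pm1\}^2$.
It buys $w$ units of a contract priced at $p^{k-1}$ and then moves the underlying price $p$ by $\Delta$.
Thus
\[
g=\sum_{y=1}^n w_y\,p_{y-1}^{k-1},\qquad p_y=\Delta_1+\dots+\Delta_y .
\]
With high probability each of the four types occurs $n/4+o(n)$ times.
Executing the types in the order $(+,-),(+,+),(-,+),(-,-)$ then pays $\frac2k(2^{-k}-2\cdot4^{-k}+o(1))n^k$.
Exchanging the roles of $w=\pm1$ gives the opposite sign, so $M(S_n)\gtrsim n^k$.
Under $B_b$, the price $p$ at the start of a batch does not depend on the ordering, and $\Expect|p|^{k-2}\lesssim n^{(k-2)/2}$.
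Each term of the batch is within $O(b(|p|+b)^{k-2})$ of $w_yp^{k-1}$, and the sum of the latter does not depend on the ordering.
Hence $M(B_b)\lesssim nb\max\{b,\sqrt n\}^{k-2}$, as required.

Two more examples explain our definitions.
First, arity cannot be replaced by boolean degree.
The rule $\{\pi:\pi(1)=1\}$ permits $(n-1)!$ orderings, yet it leaves no MEV for a payoff that depends only on the first executed transaction, which has degree one.

Second, the spread $M$ cannot be replaced by the one-sided functional $\Lambda$ in Theorem~\ref{thm:up}(i).
Take a fixed set of transactions with $n$ even, and let $\kappa\in[-1,1]$ be the Kendall correlation between the executed order and a reference order.
The payoff $g=\kappa^2-\sqrt n\,\kappa^2(1-\kappa)$ has arity $6$ and maximum $1$.
Its mean is $O(n^{-1/2})$, because $\Expect\kappa^2=O(1/n)$.
With probability $1-O(1/n)$, about half of the pairs split between the two batches of $B_{n/2}$ are discordant, so that every ordering in $B_{n/2}$ has $\kappa\le3/4$ and $g\le0$.
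Thus $\Lambda(f,B_{n/2})=O(n^{-1/2})$, while $\Lambda(f,S_n)=1+o(1)$.

\subsection{Implications for MEV}
Theorem~\ref{thm:up} gives a precise sense in which effective rules must be application specific.
An agnostic rule that permits $2^{-n}n!$ orderings has freedom at least $n/(2e)$.
It therefore leaves a $1/\mathrm{polylog}(n)$ fraction of the MEV of \emph{every} payoff of arity $k$, under every exchangeable flow.

Now allow the rule to depend on $f$.
Cut the range of $f$ into $2^n$ equal intervals, and permit the orderings whose payoff lies in the most populated one.
This rule also permits at least $2^{-n}n!$ orderings, but it leaves at most a $2^{-n}$ fraction of the MEV.
We make no claim that it is efficiently computable.

\subsection{Implications for Fair Ordering}
Suppose that a protocol turns validators' reports into a set of valid orderings, and that the reports are independent of the contents of transactions.
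Both theorems then apply conditionally on the reports.
The number of orderings left open forces a lower bound on MEV, however cleverly the reports are aggregated.
For instance, permitting $(n-t)!$ orderings with $t\le n/\log n$ reduces the MEV of a bounded-arity payoff by at most a polylogarithmic factor.

The comparison also favors the idea behind fair ordering.
Within our model, ideal batching by arrival time is nearly the best agnostic use of a given amount of freedom, for all bounded-arity applications at once.

\section{Conclusion}
For exchangeable order flow and payoffs of bounded arity, batching is optimal among application-agnostic rules up to a polylogarithmic factor in the batch size.
The resulting trade-off between freedom and MEV has exponent $k-1$ for freedom above $\sqrt n$.

Several questions remain open.
Our constants are large, and we do not know whether the logarithmic factors are needed.
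We have proved the sharp law below $\sqrt n$ only for i.i.d.\ transactions.
Liquidations triggered by a cumulative price crossing a barrier generally have unbounded arity and are not covered.
Some restriction on the payoff is necessary, since the alternating group leaves no MEV for a payoff that depends only on the parity of the ordering.

\appendix

\section{Proof of Claim~\ref{cl:upper}}\label{app:upper}
By~\eqref{eq:hoeffding}, it suffices to bound $\Expect\osc_Bf_j$ for each $j$.

\paragraph{Decoupling.}
Color the arrivals independently and uniformly with $j$ colors, obtaining classes $S_1,\dots,S_j$.
A tuple of distinct arrivals lies in $S_1\times\dots\times S_j$ with probability $j^{-j}$.
By convexity, for some coloring we may restrict the sum defining $f_j$ to this product at a cost of $O(1)$.

Conditionally on the other classes, the restricted sum is a sum over $i\in S_r$ of independent mean-zero functions $Z_i$ of $\pi$.
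The symmetrization inequality $\Expect\Vert\sum Z_i\Vert\le2\Expect\Vert\sum\epsilon_iZ_i\Vert$ holds for any seminorm.
Applying it once for each $r$ gives
\begin{equation}\label{eq:decoupled}
\Expect\osc_Bf_j\lesssim\Expect\osc_BF,\qquad
F(\pi)=\sum_{\bi\in S_1\times\dots\times S_j}\epsilon_{i_1}\cdots\epsilon_{i_j}\,\Phi(\pi(\bi))(X_\bi).
\end{equation}

\paragraph{Expansion into patterns.}
For $\pi\in B$ write $\pi(i)=z(i)+o(i)$, where $z(i)+1$ is the first position of the interval containing $i$, and $o(i)\in[b]$.
Only $o(i)$ depends on $\pi$.
A tuple $\bi$ determines clusters $\Gamma_1,\dots,\Gamma_p$, namely the level sets of $r\mapsto z(i_r)$, with values $z_1<\dots<z_p$.
Put $o_r=o(i_r)$.
For $I\subseteq[j]$, let $\tau_I$ rank the elements of $I$ by the distinct integers $ko_r+r$.

With these data, $\Phi(\pi(\bi))=\Phi_{\sigma_{[j]}}(y^{[j]})$.
The order $\sigma_J$ depends only on the ranking within $J$.
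M\"obius inversion in~\eqref{eq:kernel} therefore gives
\[
\Phi(\pi(\bi))=\Phi_{\sigma_\emptyset}(y^\emptyset)+\sum_{\emptyset\ne I\subseteq[j]}K_{(\Gamma,I,\tau_I)}(z,o).
\]
The first term does not depend on $\pi$.
Hence $\osc_BF$ is at most twice the sum, over the $O(1)$ patterns $P=(\Gamma,I,\tau)$, of
\begin{equation}\label{eq:piece}
\max_{\pi\in B}\Big|\sum_\bi\epsilon_{i_1}\cdots\epsilon_{i_j}\,\ones[\bi\text{ has clusters }\Gamma]\,\ones[\tau_I=\tau]\,K_P(z,o)(X_\bi)\Big|.
\end{equation}

\paragraph{Separating variables.}
Interpolate $K_P$ in each $z_c$ at $k$ equally spaced nodes spanning $[0,n]$, and in each $o_r$ at $k$ equally spaced nodes spanning $[0,b]$.
All weights are $O(1)$, and each depends on a single index $i_r$.
This replaces $K_P(z,o)$ by $O(1)$ fixed kernels $K_P(z',o')$.

The indicator of $\tau_I=\tau$ is a product of $|I|-1$ comparisons between indices $i_r$ with $r\in I$.
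The indicator of the clusters is a product of $p-1$ comparisons and the indicator $G$ that each cluster lies in one interval.
Expand all comparisons by (N3), at a total cost of $O(\log^{2k}n)$.

In each resulting term, the factors that depend on $\pi$ are bounded functions of single offsets $o(i_r)$ with $r\in I$.
They can be absorbed into the variables $s_i$.
The other bounded factors are removed by (N1).
So the expectation of~\eqref{eq:piece} is $\lessapprox\max_{z',o'}\Vert K_P(z',o')G\Vert_I$.
There are at most $2kq$ intervals, each of length at most $b$.
Hence $G$ is a restriction of a sum of $(2k)^p$ relabeled copies of $G_P^b$, and the last norm is $O(N(b))$. \qed

\section{Proof of Claim~\ref{cl:lower}}\label{app:lower}
A set $H\subseteq[n]^{n}$ \emph{shatters} $S\subseteq[n]$ with \emph{option sets} $Y_i$ if every element of $\prod_{i\in S}Y_i$ is the restriction of an element of $H$.
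When $H$ consists of permutations, the option sets are necessarily disjoint.
We use the following result.

\begin{theorem}[{\cite[Thm.~1.5]{dss}}]\label{thm:dss}
Let $H\subseteq[n]^n$ and $2\le m\le n$.
Let $d$ be the largest size of a set shattered by $H$ with option sets of size $m$.
Then $|H|\le\sum_{i=0}^d\binom ni(m-1)^{n-i}\binom nm^i$.
In particular, $|H|\le(m-1)^nn^{(m+2)d}$.
\end{theorem}

For sets of positions, $Y<Y'$ means that all of $Y$ precedes all of $Y'$.

\begin{lemma}\label{lem:teams}
Let $A$ and $b$ be as in Claim~\ref{cl:lower}, with $C_0$ large enough, and let $q=\lceil n/b\rceil$.
There are a positive integer $b'$ with $b\lessapprox b'$, and disjoint \emph{teams} $Q(c,t,\beta)$ of $kb'$ arrivals each, indexed by $c,t\in[k]$ and $\beta\in[q]$.
Each team has a \emph{location} $z(c,t,\beta)\in[0,n]$, and each member $i$ has $2k$ \emph{zones} $Y_{i,1},\dots,Y_{i,2k}$ of $k$ positions each.
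They satisfy the following.
\begin{itemize}
\item[(a)] $A$ shatters the union of the teams with option sets $\bigcup_vY_{i,v}$.
\item[(b)] $Y_{i,v}<Y_{i',v'}$ if the team of $i$ has a smaller index $c$ than the team of $i'$, or if $i$ and $i'$ are in the same team and $v<v'$.
\item[(c)] If the team of $i$ has location $z$, the weights of each $Y_{i,v}$ at any point of $[z,z+b]$ are $O(1)$.
\item[(d)] For fixed $c$ and $\beta$, the $k$ locations $z(c,t,\beta)$ are distinct, and their weights at any point of $[0,n]$ are $\lessapprox1$ in absolute value.
\end{itemize}
\end{lemma}

\begin{proof}
Put $u=2k^2$, $m=k\cdot20^{2u}$ and $\ell=\lfloor b/(2m)\rfloor$.

\emph{Step 1: separated options.}
By the pigeonhole principle, there is $H\subseteq A$ with $|H|\ge(b/\ell)^n\ge(2m)^n$ on which every residue $\pi(i)\bmod\ell$ is constant.
By Theorem~\ref{thm:dss}, $H$ shatters a set $S$ of size $\gtrsim n/\log n$ with option sets $Y_i$ of size $m$.
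Distinct options of one arrival differ by at least $\ell$.

\emph{Step 2: ordered regions.}
We use the moving-knife argument of~\cite{ds}.
Let $x_c(i)$ be the $(cm/k)$th smallest element of $Y_i$.
For $c=1,\dots,k$ in turn, let $S^c$ consist of the $\lfloor|S|/k\rfloor$ arrivals not yet chosen that have the smallest values of $x_c$.
For $i\in S^c$, keep only the options of ranks $(c-1)m/k+1,\dots,cm/k$.
Let $i\in S^c$ and $i'\in S^{c'}$ with $c<c'$.
The kept options of $i$ are at most $x_c(i)$, and $x_c(i)\le x_c(i')$, which is less than all kept options of $i'$.

\emph{Step 3: geometric progressions.}
Fix $i\in S^c$ and start from its $20^{2u}$ kept options.
Repeat the following $2u$ times.
Cut the convex hull of the current set into $20$ equal pieces, and select a piece with the most points.
Record an endpoint of the hull that is farthest from that piece, and discard all points outside the piece.
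At the end, choose a surviving option $\xi_i$ as the \emph{base point} of $i$.

If the hull has length $D$ in some round, the point recorded in that round is at distance between $19D/40$ and $D$ from $\xi_i$.
The next hull has length at most $D/20$.
At least $u$ recorded points lie on one side of $\xi_i$.
We thus obtain options $y_{i,1},\dots,y_{i,u}$ on that side with
\begin{equation}\label{eq:geometric}
|y_{i,1}-\xi_i|\ge\ell,\qquad|y_{i,v+1}-\xi_i|\ge8|y_{i,v}-\xi_i|.
\end{equation}
List them from left to right and cut the list into $2k$ zones of size $k$.

The \emph{profile} of $i$ consists of the side and the integers $e_v=\lfloor\log_2(|y_{i,v}-\xi_i|/\ell)\rfloor$.
These satisfy $e_1\ge0$ and $e_{v+1}\ge e_v+3$.
There are $O(\log^un)$ profiles.
Keep only the most common profile in each $S^c$.
Each $S^c$ still has at least $\gamma n$ elements, where $\gamma=(\log n)^{-u-2}$.

Suppose that $i,i'\in S^c$ have $|\xi_i-\xi_{i'}|\le\ell$.
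If their options lie to the right of their base points, then
\[
y_{i,v}<\xi_i+2^{e_v+1}\ell\le\xi_{i'}+3\cdot2^{e_v}\ell<\xi_{i'}+2^{e_{v+1}}\ell\le y_{i',v+1}.
\]
The other side is symmetric.
In both cases $Y_{i,v}<Y_{i',v'}$ for $v<v'$.

\emph{Step 4: teams.}
Put $w=\lfloor\gamma\ell/(2k)\rfloor$ and $b'=\lfloor\gamma w/(4k)\rfloor$.
For $C_0$ large, both are positive and $b'\gtrsim\gamma^2b$.
Cut $[n]$ into at most $2n/w$ consecutive windows of length $w$, the last possibly shorter.
Call a window \emph{good for $c$} if it contains at least $\gamma w/4$ base points of $S^c$.
The other windows contain at most $\gamma n/2$ of these base points in total.
Base points are distinct, so the number of good windows is at least $\gamma n/(2w)\ge kn/\ell\ge kq$.

Let $Q(c,t,\beta)$ consist of $kb'$ arrivals of $S^c$ whose base points lie in the $((t-1)q+\beta)$th good window for $c$.
Its location is the left endpoint of that window.
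Properties (a) and (b) follow from Steps 1--3.

For (c), let $x\in[z,z+b]$, so that $|x-\xi_i|\le2b\lesssim\ell$.
For distinct $y,y'$ in a zone,~\eqref{eq:geometric} gives $|x-y'|\lesssim|y'-\xi_i|$ and $|y-y'|\ge\frac78|y'-\xi_i|$.
So the weights are $O(1)$.
For (d), the $k$ locations are separated by at least $qw\gtrsim\gamma n$.
\end{proof}

The next lemma turns signed combinations of options into lower bounds on MEV.

\begin{lemma}\label{lem:test}
Let $j\le k$, let $S_1,\dots,S_j$ be disjoint sets of arrivals whose union is shattered by $A$ with option sets $Y_i$, and let $\emptyset\ne I\subseteq[j]$.
For $i\in S_r$, let $\nu_i$ be a signed measure on $Y_i$ of total variation $O(1)$.
Suppose that its total mass is $\theta_r$, where $\theta_r=0$ for $r\in I$ and $\theta_r=1$ otherwise.
Then the array
\[
W_\bi=\sum_y\nu_{i_1}(y_1)\cdots\nu_{i_j}(y_j)\,\Phi(y)
\]
satisfies $\Vert W\Vert_I\lesssim M(A)$.
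\end{lemma}

\begin{proof}
Fix $U_r\subseteq S_r$ and $\rho\in[0,1]^j$.
Keep each $X_i$ with $i\in U_r$ independently with probability $\rho_r$, and resample every transaction that is not kept.
The new flow has the same law as $X$.
Let $f^\rho(\pi)$ be the conditional expectation of its payoff given $X$.
By Jensen's inequality, $\Expect\osc_Af^\rho\le M(A)$.

Resampling multiplies each term of~\eqref{eq:hoeffding} by the probability that all of its arrivals are kept.
So $f^\rho$ is a polynomial in $\rho$ of degree at most $k$.
Its coefficient of $\rho_1\cdots\rho_j$ is $\sum_{\bi\in U_1\times\dots\times U_j}\Phi(\pi(\bi))(X_\bi)$.
This coefficient is a bounded linear combination of the values on the grid $\{0,1/k,\dots,1\}^j$, so its expected oscillation over $A$ is $O(M(A))$.
Splitting each $S_r$ according to the signs $\epsilon_i$ shows that the function $F$ of~\eqref{eq:decoupled} satisfies $\Expect\osc_AF\lesssim M(A)$.

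Now fix $X$ and $\epsilon$.
For signed measures $\eta_i$ on $Y_i$, put
\[
F(\eta)=\sum_\bi\epsilon_{i_1}\cdots\epsilon_{i_j}\sum_y\eta_{i_1}(y_1)\cdots\eta_{i_j}(y_j)\,\Phi(y)(X_\bi).
\]
If every $\eta_i$ is a probability measure, shattering implies that $F(\eta)$ is an average of values $F(\pi)$ with $\pi\in A$.

The sum in the definition of $\Vert W\Vert_I$ is $F(\eta)$ with $\eta_i=\epsilon_is_i\nu_i$.
For $i\in S_r$, this measure has mass $\theta_r$ and total variation at most some constant $c\ge1$.
It can therefore be written as $(c+\theta_r)\eta_i^+-c\eta_i^-$ with probability measures $\eta_i^\pm$.
Since $F$ is linear in each family $(\eta_i)_{i\in S_r}$, the value $F(\eta)$ is a combination of $2^j$ averages as above.
The coefficients are bounded and sum to $\prod_r\theta_r=0$.
Hence $|F(\eta)|\lesssim\osc_AF$, uniformly in $s$.
\end{proof}

We now prove the claim.
Fix a pattern $P$, offsets $o\in[0,b]^I$, and $\mathbf t\in[k]^p$.
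For $r\in\Gamma_c$, form $S_r$ by taking $b'$ members from each team $Q(c,t_c,\beta)$, $\beta\in[q]$, using different members for different $r$.
Identify $S_r$ with $[q]\times[b']$, so that the batch of an index is $\beta$.

Let $i\in S_r$ belong to a team with location $z$.
Let $\alpha_i$ be the weights of $Y_{i,r}$ at $z$.
If $r\in I$, let $\alpha_i'$ be the weights of $Y_{i,j+\tau(r)}$ at $z+o_r$.
Set $\nu_i=\alpha_i'-\alpha_i$ for $r\in I$, and $\nu_i=\alpha_i$ otherwise.
By (a) and (c), Lemma~\ref{lem:test} applies.

Consider a tuple $\bi$ in which each cluster $\Gamma_c$ lies in a single batch $\beta_c$.
Expand $W_\bi$ according to the set $J\subseteq I$ of indices that use $\alpha'$.
By (b), all positions that occur in the term $J$ have relative order $\sigma_J$.
On that term $\Phi$ equals the polynomial $\Phi_{\sigma_J}$, so interpolation is exact and
\[
W_\bi=K_P\big((z(c,t_c,\beta_c))_{c\le p},\,o\big).
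\]
Let $W^{\mathbf t}$ agree with $W$ on these tuples and vanish elsewhere.
By (N2), $\Vert W^{\mathbf t}\Vert_I\lesssim M(A)$.

Finally, fix $z\in[0,n]^p$, and let $\lambda_{c,t,\beta}$, $t\in[k]$, be the weights at $z_c$ of the locations $z(c,t,\beta)$.
On the tuples just considered,
\[
K_P(z,o)=\sum_{\mathbf t\in[k]^p}\ \prod_{c=1}^p\lambda_{c,t_c,\beta_c}\ W^{\mathbf t}_\bi .
\]
By (d) and (N1), the restriction of $K_P(z,o)G_P^b$ to $([q]\times[b'])^j$ has norm $\lessapprox M(A)$.
The full array is a sum of $\lceil b/b'\rceil^j\lessapprox1$ restrictions of relabeled copies of this one. \qed

\section{Proof of Claim~\ref{cl:scale}}\label{app:scale}

\paragraph{First inequality.}
Fix a pattern $P$ and $K=K_P(z,o)$ with $z\in[0,n]^p$ and $o\in[0,b]^I$.
Take the index sets of $G_P^{Rb}$, and cut each large batch into $R$ small batches of size $b$.
There are at least $\lceil n/b\rceil$ small batches.
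Let $G$ be the indicator that each cluster lies in one small batch.
By (N1) and (N2),
\[
\Vert KG_P^b\Vert_I\le\Vert KG\Vert_I\le\Vert KG_P^{Rb}\Vert_I .
\]

Suppose first that some $r\in I$ forms a cluster by itself.
The terms $J$ and $J\cup\{r\}$ of~\eqref{eq:kernel} then cancel when $o_r=0$, so $K_P/o_r$ is a polynomial.
Interpolate it at the nodes $o_r=vRb/k$, $v\in[k]$.
This writes $K$ as a combination of $k$ kernels with offsets in $[0,Rb]$ and coefficients $O(1/R)$.
Hence $\Vert KG_P^b\Vert_I\lesssim N(Rb)/R$.

Otherwise, we show by induction on $|I'|$ that $\Vert KG\Vert_{I'}\lesssim R^{-1/2}N(Rb)$ for every nonempty $I'\subseteq I$.
Choose $r\in I'$ and another element $r'$ of its cluster.
Let $s'$ denote the free variables outside $S_r$.
For $i\in S_r$ in the small batch $\beta(i)$, the coefficient of $s_i$ has the form $\Psi_{\beta(i)}(s',X_i)$.
Here the functions $\Psi_\beta$ depend only on the transactions and signs outside $S_r$.
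Thus
\[
\Vert KG\Vert_{I'}=\Expect\max_{s'}\sum_{i\in S_r}|\Psi_{\beta(i)}(s',X_i)| .
\]
Put
\[
Z=\Expect\max_{s'}\ b\sum_\beta\int|\Psi_\beta(s',x)|\,d\mu(x).
\]
If $I'=\{r\}$, there is no $s'$ and $\Vert KG\Vert_{I'}=Z$.
If not, we symmetrize in $(X_i)_{i\in S_r}$ and use the contraction inequality
$\Expect\sup_{t\in V}\sum\epsilon_i|t_i|\le\Expect\sup_{t\in V}\sum\epsilon_it_i$, valid for bounded sets $V$ of real vectors~\cite[proof of Thm.~4.12]{lt}.
This gives
\[
\Vert KG\Vert_{I'}\le Z+2\Expect\max_{s'}\sum_{i\in S_r}\epsilon_i|\Psi_{\beta(i)}(s',X_i)|\le Z+2\Vert KG\Vert_{I'\setminus\{r\}} .
\]

It remains to bound $Z$.
Let $\tilde G$ impose the small-batch constraints on all indices other than $i_r$, and require that $i_r$ lie in the same large batch as $i_{r'}$.
By (N2) and (N4), $\Vert K\tilde G\Vert_{I'}\le N(Rb)$.
Give the small batches independent uniform signs $\omega_\beta$, and multiply the array by the sign of the small batch of $i_{r'}$.
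This leaves the norm unchanged.
For $i\in S_r$ in the large batch $\mathcal B$, the coefficient of $s_i$ becomes $\sum_{\beta\subseteq\mathcal B}\omega_\beta\Psi_\beta(s',X_i)$.
Move the expectation over $\omega$ and $(X_i)_{i\in S_r}$ inside the maximum, and apply Khintchine's inequality:
\[
N(Rb)\ge\Expect\max_{s'}\ Rb\sum_{\mathcal B}\int\Expect_\omega\Big|\sum_{\beta\subseteq\mathcal B}\omega_\beta\Psi_\beta(s',x)\Big|\,d\mu(x)\gtrsim\sqrt R\,Z .
\]
This completes the induction.

\paragraph{Second inequality.}
Let $\ones$ be the all-ones array on $([q]\times[b])^j$, where $q=\lceil n/b\rceil$, so that $n\le qb\le2n$.
By (N1) and (N4), it suffices to bound $\Vert K_P(z,o)\ones\Vert_{[j]}$ for $z\in[0,n]^p$ and $o\in[0,n]^I$.
The coefficients in~\eqref{eq:kernel} sum to zero.
By telescoping, $K_P(z,o)$ is therefore a signed sum of $O(1)$ kernels of the first kind below and $O(n/b)$ kernels of the second kind.

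The first kind is $K=\Phi_\sigma(0)-\Phi_{\sigma'}(0)$, where $\sigma$ and $\sigma'$ differ by exchanging two adjacent elements $r<r'$.
Up to sign, $K=K_{P'}(0,0)$, where $P'$ has the cluster $\{r,r'\}$ and otherwise singletons in the order $\sigma$, with $I=\{r,r'\}$ and $\tau(r)<\tau(r')$.
Shifting the batch of $i_{r'}$ cyclically writes $\ones$ as a sum of $q$ relabelings of $G_{P'}^b$.
So $\Vert K\ones\Vert_{\{r,r'\}}\le qN(b)$, and (N4) gives $\Vert K\ones\Vert_{[j]}\lesssim qn^{(j-2)/2}N(b)$.

The second kind is $K=\Phi_\sigma(y')-\Phi_\sigma(y)$, where $y\in[0,2n]^j$ and $y'$ is obtained by increasing $y_r$ by at most $b$.
This vanishes if $j=k$, because $\Phi_\sigma$ is then constant.
For $j<k$, it is the kernel of the pattern with singleton clusters in the order $\sigma$ and $I=\{r\}$, for which $G_P^b=\ones$.
Extrapolating the locations from $[0,n]$ to $[0,2n]$ costs $O(1)$, so $\Vert K\ones\Vert_{\{r\}}\lesssim N(b)$.
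By (N4), $\Vert K\ones\Vert_{[j]}\lesssim n^{(j-1)/2}N(b)\le n^{(k-2)/2}N(b)$.

Adding these bounds proves the inequality. \qed

\section{Proof of Claim~\ref{cl:transfer}}\label{app:transfer}
Label the transactions by $[n]$.
Let $x$ be a uniform word in $[n]^n$ and $v$ a uniform word with distinct letters.
The payoff is a function $\phi(v)=\sum_{y_1<\dots<y_k}h(v_{y_1},\dots,v_{y_k})$.
Subtracting a constant, we assume that it has mean zero.
Then $\Vert\phi\Vert_2\le D$, where $D=\max\phi-\min\phi=M(S_n)$ and $L^2$ norms use probability measures.

For a function $\psi$ of $x$, write $|\psi|_A=\Expect\osc_{\pi\in A}\psi(x\circ\pi^{-1})$, and likewise for functions of $v$.
Thus $M(A)=|\phi|_A$.
Let $V$ be the span of the functions of $k$ letters of $v$.
It contains $\phi$, has dimension at most $n^{2k}$, and is the sum of the isotypic components of $L^2(S_n)$ with $\lambda_1\ge n-k$~\cite{efp}; see also~\cite[Lemma~2.1]{kl}.

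\paragraph{A coupling.}
Given $x$, choose uniformly one occurrence of each letter that appears in it, and keep the letter there.
Fill the other coordinates with the missing letters in uniformly random order.
This construction commutes with permutations of coordinates and of letters, so the result $v$ is uniform.
Put $\cE\psi(x)=\Expect[\psi(v)\mid x]$.
Its adjoint $\cE^*$ is conditional expectation given $v$.
Let $U_\rho$ be the noise operator on $[n]^n$, which multiplies the Hoeffding components of size $j$ by $\rho^j$.
For $\rho\in[0,1]$, the operators $\cE$, $\cE^*$ and $U_\rho$ are conditional expectations that commute with permutations of coordinates.
By Jensen's inequality, they do not increase $|\cdot|_A$.

Let $\Pi$ project onto the Hoeffding components of size at most $k$.
The new payoff is $g'=\Pi\cE\phi$, with i.i.d.\ uniform transactions, so that $M'(A)=|g'|_A$.

To see that $g'$ has arity $2k$, let $\chi(v)=h(v_1,\dots,v_k)$.
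The function $\Pi\cE\chi$ is a sum of functions of at most $k$ letters, and it is symmetric in the last $n-k$ coordinates.
It thus equals $\sum_Zh'(x_1,\dots,x_k;x_Z)$, where $Z$ runs over the $k$-subsets of those coordinates and $h'$ is symmetric in $x_Z$.
By equivariance, $g'=\sum_{Y,Z}h'(x_Y;x_Z)$ over pairs of disjoint $k$-sets, with $Y$ listed in increasing order.
Grouping the terms by $Y\cup Z$ gives arity $2k$.

\paragraph{Bounding the projection.}
We approximate $\Pi$ by a signed average of noise operators, following the idea of~\cite{pisier}.
Let $d=\lceil\log^2n\rceil$.
Markov's inequality states that a polynomial $F$ of degree at most $d$ satisfies $\sup|F'|\le4d^2\sup|F|$ on $[0,1/2]$.
So the functional that adds the coefficients of $F$ of degree at most $k$ has norm $O(d^{2k})$.
By the Hahn--Banach and Riesz theorems, there is a signed measure $\eta$ on $[0,1/2]$ of total variation $O(d^{2k})$ with
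\[
\int\rho^j\,d\eta(\rho)=\ones[j\le k]\qquad(0\le j\le d).
\]
The error $\mathcal R=\Pi-\int U_\rho\,d\eta$ then has $L^2$ operator norm $O(2^{-d}d^{2k})$.

Let $(e_\alpha)$ be an orthonormal basis of $V$, and let $\psi\in V$.
Every rearrangement of $\psi$ lies in $V$ and has the same $L^2$ norm.
By Cauchy--Schwarz,
\[
\max_\pi|\mathcal R\cE\psi(x\circ\pi^{-1})|\le\Vert\psi\Vert_2\Big(\sum_\alpha\mathcal R\cE e_\alpha(x)^2\Big)^{1/2}.
\]
The expectation of the right side is at most $n^k\Vert\mathcal R\Vert\,\Vert\psi\Vert_2$.
Hence, for some $\delta=n^{-\omega(1)}$,
\begin{equation}\label{eq:projection}
|\Pi\cE\psi|_A\lessapprox|\psi|_A+\delta\Vert\psi\Vert_2\qquad(\psi\in V).
\end{equation}
Taking $\psi=\phi$ proves the first inequality of the claim.

\paragraph{Inverting the projection.}
The operator $L=\cE^*\Pi\cE$ is a positive semidefinite contraction that commutes with both actions of $S_n$.
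It therefore acts on each isotypic component by a scalar $\theta_\lambda\in[0,1]$.
We show that $\theta_\lambda\gtrsim1$ when $j=n-\lambda_1\le k$.
For $j=0$ the scalar is $1$, so assume $j\ge1$.

Identify a $\lambda$-tabloid with the indicator that the letters of its second row fill the first $\lambda_2$ coordinates of $v$, those of its third row fill the next $\lambda_3$, and so on.
A polytabloid then gives a nonzero function $\psi(v_1,\dots,v_j)$ in the $\lambda$-isotypic component.
It is supported on injective tuples of letters from the first $\lambda_2$ columns of the tableau, and there are at most $2j$ such letters.
Extend $\psi$ by zero to all tuples, and put $\tilde\psi(x)=\psi(x_1,\dots,x_j)$ and $\Sigma=\sum_\alpha\psi(\alpha)^2$.

Condition on $(x_1,\dots,x_j)=\alpha$ for an injective tuple $\alpha$.
With probability $(1-j/n)^{n-j}\ge e^{-j}$, these letters occur nowhere else, and then $(v_1,\dots,v_j)=\alpha$.
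Any other given tuple has probability at most $1/(n-j)$.
Indeed, it requires a specified coordinate to receive a specified letter outside $\alpha$, and those $n-j$ letters are symmetric.
It follows that
\[
\langle\cE\psi,\tilde\psi\rangle\ge\big(e^{-j}-O(1/n)\big)\,n^{-j}\Sigma .
\]
Also $\Vert\tilde\psi\Vert_2^2=n^{-j}\Sigma$ and $\Vert\psi\Vert_2^2=(1+o(1))n^{-j}\Sigma$.
Since $\Pi\tilde\psi=\tilde\psi$, Cauchy--Schwarz gives $\theta_\lambda=\Vert\Pi\cE\psi\Vert_2^2/\Vert\psi\Vert_2^2\ge e^{-2j}-o(1)$.

Only $O(1)$ partitions occur in $V$, and $\prod_\lambda(1-L/\theta_\lambda)$ vanishes on $V$.
So $\phi=\sum_{m=1}^{O(1)}c_mL^m\phi$ with $c_m=O(1)$.
We have $|L\phi|_A\le|g'|_A$, and~\eqref{eq:projection} gives $|L^{m+1}\phi|_A\lessapprox|L^m\phi|_A+\delta D$.
Therefore $|\phi|_A\lessapprox|g'|_A+\delta D$. \qed

\section{Proof of Theorems~\ref{thm:batch} and~\ref{thm:up}}\label{app:final}
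Take $C\ge2$ large enough that $a/2$ exceeds the threshold of Claim~\ref{cl:lower} for both arity $k$ and arity $2k$.
Note that $a\le n$.

\paragraph{Independent transactions.}
Let $B$ be a $b$-batching with $b\le a$, and put $R=\lfloor a/b\rfloor$, so that $a/2\le Rb\le a$.
Claims~\ref{cl:upper},~\ref{cl:scale} and~\ref{cl:lower} give
\begin{equation}\label{eq:iid}
M(B)\lessapprox N(b)\lesssim R^{-1/2}N(Rb)\lessapprox\sqrt{b/a}\;M(A).
\end{equation}
The same claims, with $S_n=B_n$ and $b=\lfloor a\rfloor$, give
\begin{equation}\label{eq:small}
M(S_n)\lessapprox N(n)\lessapprox\frac na\,n^{(k-2)/2}M(A).
\end{equation}

\paragraph{A fixed set of transactions.}
Put $D=M(S_n)$.
A $b$-batching for arity $k$ is also one for arity $2k$.
So Claim~\ref{cl:transfer} and~\eqref{eq:iid} give, for every $b$-batching $B$ with $b\le a$,
\begin{equation}\label{eq:fixed}
M(B)\lessapprox\sqrt{b/a}\;M(A)+\delta D .
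\end{equation}

We bound $D$ using an inverse riffle shuffle~\cite{bd}.
Let $b=\lfloor a\rfloor$ and $q=\lceil n/b\rceil$.
Assign the transactions independently and uniformly to $m$ piles, and let the piles arrive one after another, each in uniformly random order.
Given the pile sizes, the arrival order is uniform.
Let $B$ be the rule that allows any reordering within the piles.

Fix a best and a worst order of the whole set of transactions.
Let $\Delta_m$ be the expected payoff from sorting each pile by the best order, minus that from sorting each pile by the worst.
Then $|\Delta_m|\le\Expect M(B)$, where the expectation is over the pile sizes, and $\Delta_1=D$.

Consider a list of $k$ distinct transactions with $d$ descents relative to the sorting order.
They execute in the listed order exactly when their pile numbers increase weakly, and strictly at each descent.
This has probability
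\[
m^{-k}\binom{m+k-1-d}{k}=\frac1{k!}\prod_{i=0}^{k-1}\Big(1+\frac{i-d}m\Big).
\]
The factor with $i=d$ equals $1$.
Hence $\Delta_m$ is a polynomial in $1/m$ of degree at most $k-1$.

Take $m\in\{2q,4q,\dots,2kq\}$.
The mean pile size is at most $b/2$.
By a Chernoff bound, $B$ is a $b$-batching except with probability $me^{-b/6}=n^{-\omega(1)}$.
Since $M(B)\le D$ always,~\eqref{eq:fixed} gives $|\Delta_m|\lessapprox M(A)+n^{-\omega(1)}D$.
The weights at $1$ of the $k$ nodes $1/m$ are $O(q^{k-1})$.
Therefore
\[
D\lessapprox q^{k-1}\big(M(A)+n^{-\omega(1)}D\big).
\]
For large $n$, the last term can be absorbed on the left, which gives $D\lessapprox(n/a)^{k-1}M(A)$.
This is Theorem~\ref{thm:up}(i) for a fixed set.
It also shows that $\delta D\le n^{-1}M(A)$ for large $n$.
The error in~\eqref{eq:fixed} can thus be dropped for every $b\le a$, which is Theorem~\ref{thm:batch} for a fixed set.

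\paragraph{Exchangeable order flow.}
Rearranging $X$ by an independent uniform permutation does not change its law.
Conditioning on $X$ then leaves a fixed set of transactions in uniformly random order.
Averaging the two inequalities just proved, and enlarging $C$, gives Theorem~\ref{thm:batch} and Theorem~\ref{thm:up}(i).
Part (ii) follows from part (i) and~\eqref{eq:small}.
The converse was proved in~\S\ref{sec:results}. \qed

\end{document}
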